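\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{frontmatter}
\title{Oracle Properties of the Semiparametric Mixed-effects Model with a Diverging Number of Subject-specific Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The oracle theory of generalized additive mixed-effects models treats the additive components as common to all subjects and the random effect as a vector of fixed dimension. This study lets every component be a subject-specific Gaussian curve with unknown covariance. The number of curves may diverge, the number of candidate covariates may grow exponentially, and each subject is seen a fixed number of times. A double-penalized composite likelihood is proposed. Its global minimizer selects the true model, estimates all mean curves simultaneously at the one-dimensional optimal rate, and gives root-$n$ normal regression coefficients. This holds for every one-parameter exponential family and every link, with a continuous relevant covariate required for binary data, except in the binary probit model. There the conclusions hold up to scale. With $d$ curves whose covariances have smoothness $r$, the minimax rate for the probit coefficients themselves is shown to be $d^{(r+1)/(2r+1)}n^{-r/(2r+1)}$, so the exception cannot be removed.
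\end{abstract}
\end{frontmatter}

\section{Introduction}
In longitudinal studies, subjects differ both in their overall level and in the shape of their response to a covariate. The generalized additive mixed-effects model (GAMM) of Lin and Zhang \cite{LZ} describes the population shape by smooth functions and the differences between subjects by a few random coefficients. Taavoni and Arashi \cite{TA} studied this model with diverging numbers of linear and functional predictors. For a root of a double-penalized estimating equation, their Theorems 1 and 2 state a parametric rate, the squared error rate $n^{-2r/(2r+1)}$ uniformly over the components, consistent removal of redundant predictors, and asymptotic normality. They introduce the components as subject-specific curves $g_{ik}$, each with a mean function and a sequence of eigenfunctions. Their spline coefficients, however, do not depend on the subject. The model actually analyzed therefore has common curves and a random effect of fixed dimension.

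Much of the related theory concerns marginal models. Wang et al.\ \cite{WZQ} treated penalized estimating equations in high dimension, Lian et al.\ \cite{LLW} added nonparametric components, and Cheng et al.\ \cite{CZH} obtained efficiency in fixed dimension. Wang et al.\ \cite{WXQL} proved the oracle property with $o(\log n)$ functional and $o(n^{1/5})$ linear predictors. Li \cite{Li} recently allowed general random mean functions, again with the marginal mean as the target. Under a nonlinear link these results do not identify the subject-level effects. Among models with latent random curves, Hall et al.\ \cite{HMY} considered one Gaussian curve and relied on its variation being small. Scheipl et al.\ \cite{SGG} developed fitting methods for additive models with functional random effects. We know of no oracle theorem for the subject-level parameters when the curves are random and their number diverges.

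In contrast to \cite{TA}, we keep the curves random. Their covariances are unknown and may have infinite rank, and their variation need not be small. We obtain the four types of conclusion of \cite{TA} in this larger model, for the global minimizer of our criterion and with a consistent variance estimator. We also determine the one response model in which root-$n$ estimation fails, and its minimax rate as a function of both the sample size and the number of curves. The key observation is that the law of one response depends only on the mean and variance of its predictor. Both are partially linear additive functions, and they can be separated stably.

Several earlier ideas are used. Chen and Khan \cite{CK} found a contrast between two and three response categories in heteroskedastic discrete choice models. Our condition for binary data resembles the special regressor of Lewbel \cite{Lew}. The sign-change argument comes from total positivity \cite{Kar}, and undersmoothing followed by resmoothing from Horowitz et al.\ \cite{HKM}. Global solutions of concave penalized least squares were studied by Zhang and Zhang \cite{ZZ}.

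\subsection{Plan of the paper}
Section 2 gives the model and its spline approximation. Section 3 defines the estimator and states the main results. Section 4 illustrates them for common response types, and Section 5 discusses their limits. All proofs are in the Appendix.

\section{Semiparametric Mixed-effects Model and Approximation}
There are $n$ independent, identically distributed subjects with $m$ visits each, where $m$ is fixed. At visit $j$ of subject $i$ we observe $y_{ij}$ and $X_{ij}=(x_{ij},t_{ij},z_{ij})$. Here $x_{ij}\in\R^{p_n}$, $t_{ij}\in[0,1]^{d_n}$, and $z_{ij}$ has fixed length and first entry $1$. The predictor is
\begin{equation}\label{model}
g(\mu_{ij})=\eta_{ij}=\beta_0+x_{ij}^\top\beta+\sum_{k=1}^{d_n}g_{ik}(t_{ijk})+z_{ij}^\top u_i,\qquad g_{ik}=g_k+w_{ik}.
\end{equation}
The vector $u_i\sim N(0,\Sigma)$ and the centered Gaussian processes $w_{ik}$ are independent of each other and of the covariates. The covariance function $C_k$ of $w_{ik}$ is unknown. The model analyzed in \cite{TA}, with normal $u_i$, is the case $C_k\equiv0$.

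Given the covariates and random effects, the responses are independent. Each has density $\exp\{y\tau-\Lambda(\tau)\}$ at $\tau=\tau(\eta_{ij})$, with respect to a nondegenerate probability measure $\nu$. The dispersion is known and absorbed in this notation. The known map $\tau(\cdot)$ is continuous and strictly increasing from $\R$ into the interior of the natural parameter space. If $\nu$ has two support points, we code them as $0,1$ and call the response \emph{binary}. In that case $F=g^{-1}$ is taken to be a distribution function, and the model is \emph{probit} if $F$ is normal.

Given $X$, the predictor is normal with mean and variance
\[
f_0(X)=\beta_0+x^\top\beta+\sum_kg_k(t_k),\qquad v_0(X)=z^\top\Sigma z+\sum_kC_k(t_k,t_k).
\]
As in \cite{TA}, a covariate may enter in several roles. Let $\mathcal G_k\subset L_2[0,1]$ consist of the functions orthogonal to $1$, and also to $t$ if $t_k$ is an entry of $x$. Let $\mathcal V_k$ consist of the functions orthogonal to $1$, and also to $t,t^2$ if $t_k$ is an entry of $z$. Let $(1,\wt z)$ be a basis for the span of the products of two entries of $z$. We normalize so that $g_k\in\mathcal G_k$, and write
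\[
v_0(X)=\gamma_0+\wt z^\top\gamma+\sum_kv_k(t_k),\qquad v_k\in\mathcal V_k .
\]
Put $\vt_0=(f_0,v_0)^\top$.

Fix $r\ge2$. Let $\Pi_J$ be the $L_2[0,1]$ projection onto piecewise polynomials of degree $\lceil r\rceil$ on $J$ equal intervals. It preserves $\mathcal G_k$ and $\mathcal V_k$, and $\|\Pi_Jh-h\|_\infty\le CJ^{-r}$ whenever $h$ has bounded H\"older norm of order $r$. Let $L$ be the smallest power of two with $L\ge n^{1/(2r+1)}$, and let $J\ge L$ be a power of two. Expanding in orthonormal bases of $\Pi_J\mathcal G_k$ and $\Pi_J\mathcal V_k$ gives the working model
\[
\vt_\theta(X)=D(X)\theta,
\]
where $D(X)$ has two rows. The coordinates of $\theta$ fall into groups $G$, of size $h_G$. There is one group for $(\beta_0,\gamma_0,\gamma)$, one for each $\beta_k$, one for each $g_k$, and one for each $v_k$.

\section{Regularization in the Semiparametric Model}
Partition $\R$ into a fixed finite number of intervals $I_a$ of positive $\nu$-measure. Use two intervals for a binary response and at least three otherwise. For $\vt=(f,v)$ with $v>0$, define
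\[
\pi_a(\vt)=\int\Pr(y\in I_a\mid\eta)\,\phi_v(\eta-f)\,d\eta,\qquad \ell(y,\vt)=-\log\pi_a(\vt)\ \text{ for }y\in I_a,
\]
where $\phi_v$ is the $N(0,v)$ density. These functions are infinitely differentiable in $\vt$. We minimize
\begin{equation}\label{crit}
Q_n(\theta)=\cL_n(\theta)+\sum_Gp_{\lambda_G}(\|\theta_G\|),\qquad \cL_n(\theta)=\frac1{nm}\sum_{i,j}\ell\{y_{ij},\vt_\theta(X_{ij})\}.
\end{equation}
The group $(\beta_0,\gamma_0,\gamma)$ is not penalized. We take $\lambda_G=\lambda_1$ for the linear coefficients and $\lambda_G=\lambda_2$ for the spline groups. The function $p_\lambda$ is the SCAD penalty of Fan and Li \cite{FL}, with fixed $a>2$. It is nondecreasing, equals $\lambda t$ for $t\le\lambda$, and equals $(a+1)\lambda^2/2$ for $t\ge a\lambda$.

The parameter set is
\[
\Theta=\{\theta:\vt_\theta(X)\in\cR\text{ for all }X\in\cX\},\qquad \cR=[-B,B]\times[1/B,B],
\]
where $B$ is a constant and $\cX$ is a known set containing the support of the covariates.

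\subsection{Estimation procedure}
\begin{description}
\item[Step 1.] Let $\wh\theta$ be any global minimizer of \eqref{crit} over $\Theta$, and let $\wh\beta$ be its linear coefficients.
\item[Step 2.] Apply $\Pi_L$ to the fitted splines to obtain $\wh g_k$ and $\wh v_k$.
\item[Step 3.] Restrict to the selected groups, including the unpenalized one. Let $H_n$ be the Hessian of $\cL_n$ at $\wh\theta$, and let $\wh s_i$ be the gradient of $m^{-1}\sum_j\ell\{y_{ij},\vt_\theta(X_{ij})\}$ at $\wh\theta$. For a contrast $\xi$ of the selected $\beta_k$, padded with zeros, put
\[
\wh\sigma^2(\xi)=\xi^\top H_n^{-1}M_nH_n^{-1}\xi,\qquad M_n=n^{-1}\sum_i\wh s_i\wh s_i^\top .
\]
\end{description}
Only one-dimensional integrals occur, whatever the number of curves. The covariances $C_k$ are never estimated off the diagonal.

\subsection{Oracle properties}
Let $P$ be the law of $(y,X)$ at a uniformly chosen visit, and let $P_n$ be the average over all $nm$ observations. Let $q_n$ be the number of nonzero $\beta_k$, $k\ge1$. Let $s_n$ be the number of nonzero functions among the $g_k$ and $v_k$. Replace either number by $1$ if it is zero. Set
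\begin{gather*}
N_n=q_n+s_nJ,\qquad \kappa_n=\log(n+p_n+d_n),\qquad b_n=\sqrt{s_n}\,J^{-r},\\
\ve_n^2=\{N_n+(q_n+s_n)\kappa_n\}/n+b_n^2 .
\end{gather*}
Constants $c,C>0$ do not depend on $n$, and $\|\cdot\|_2$ is the norm of $L_2[0,1]$. We impose the following conditions.

\begin{description}
\item[(A.1)] On $\cX$, the entries of $x$ and $z$ are bounded by $C$, $|f_0|\le B-1$, and $2/B\le v_0\le B-1$. Each $g_k$ and $v_k$ has H\"older norm of order $r$ at most $C$. Each $t_k$ has density at most $C$.
\item[(A.2)] For all vectors $\alpha$ and all $h_k\in\mathcal G_k$, the variance of $x^\top\alpha+\sum_kh_k(t_k)$ under $P$ lies between $c$ and $C$ times $\|\alpha\|^2+\sum_k\|h_k\|_2^2$. The same holds with $\wt z$ and $\mathcal V_k$ in place of $x$ and $\mathcal G_k$.
\item[(A.3)] If the response is binary, then $|\beta_1|\ge c$, $x_1\in[0,1]$, and the conditional density of $x_1$ given the other covariates is at least $c$ on $[0,1]$ under $P$.
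\item[(A.4)] $N_n^3/n\to0$ and $n\kappa_n\ve_n^4\to0$.
\item[(A.5)] $\lambda_1\gg\sqrt{\kappa_n/n}+b_n$ and $\lambda_2\gg\sqrt{(J+\kappa_n)/n}+b_n$. The smallest nonzero $|\beta_k|$ is $\gg\lambda_1$. The smallest nonzero $\|g_k\|_2$ or $\|v_k\|_2$ is $\gg\lambda_2$.
\end{description}
Here $\gg$ means that the ratio tends to infinity. Smoothness is required only of the diagonal of $C_k$, so Brownian and Ornstein--Uhlenbeck curves are allowed.

\begin{thm}\label{t1}
Assume (A.1)--(A.5), and that the model is not binary probit. Then
\begin{align*}
(i)\quad&\|\wh\beta-\beta\|=O_p\big(\sqrt{q_n/n}+b_n\big),\\
(ii)\quad&\max_{1\le k\le d_n}\big\{\|\wh g_k-g_k\|_2^2+P_n(\wh g_k-g_k)^2\big\}=O_p\big(n^{-2r/(2r+1)}+b_n^2\big).
\end{align*}
Statement (ii) also holds for $\wh v_k-v_k$.
\end{thm}

\begin{thm}\label{t2}
Under the assumptions of Theorem \ref{t1}, the following hold.
\begin{enumerate}
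\item[(i)] With probability tending to one, for all $k$, $\wh g_k=0$ exactly when $g_k=0$, and $\wh v_k=0$ exactly when $v_k=0$.
\item[(ii)] With probability tending to one, $\wh\beta$ and $\beta$ have the same support.
\item[(iii)] If $\sqrt n\,b_n\to0$, then for any deterministic unit vectors $\xi_n$ supported on the support of $\beta$,
\[
\sqrt n\,\xi_n^\top(\wh\beta-\beta)/\wh\sigma(\xi_n)\overset{\mathcal D}{\to}N(0,1).
\]
Moreover, $\wh\sigma(\xi_n)$ lies in $[c,C]$ with probability tending to one.
\end{enumerate}
\end{thm}

When $\sqrt n\,b_n\to0$, the terms in $b_n$ drop out of Theorem \ref{t1}, so a single fit gives all the conclusions. A choice of $J$ satisfying this and (A.4) exists in each of the following cases:
\begin{itemize}
\item $q_n$ and $s_n$ are bounded, and $\log(p_n+d_n)=o(n^{1/3})$;
\item $p_n$ and $d_n$ grow polynomially, $q_n=o(n^{1/3})$, and $s_n=o(n^{(2r-3)/(6r+3)})$.
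\end{itemize}
In both cases take $(ns_n)^{1/(2r)}\ll J\ll n^{1/3}/s_n$. For rates and selection alone one may take $J=L$. If $s_n$ is bounded and $\kappa_n=O(L)$, the lower bounds on the tuning parameters then become $\lambda n^{r/(2r+1)}\to\infty$, as in \cite{TA}. The regularity conditions of \cite{TA} are in a supplement that we have not consulted. The companion paper \cite{TA0}, which has one smooth component, assumes $p_n^3/n\to0$ for normality.

For the binary probit model, take $F=\Phi$ and suppose $\beta_1$ is known to be positive. Then $\Pr(y=1\mid X)=\Phi(f^\circ/\sqrt{v^\circ})$, where
\[
\vt^\circ=(f^\circ,v^\circ)=\big(f_0/\beta_1,\ (1+v_0)/\beta_1^2\big).
\]
The \emph{normalized procedure} uses $\Phi(f/\sqrt v)$ as the success probability in \eqref{crit} and fixes the coefficient of $x_1$ at $1$.

To describe the remaining scale, let $m\ge2$, $z\equiv1$, $p_n=p$ be fixed, and $d_n=d\ge1$. Let all entries of $x_{ij}$ and $t_{ij}$, over all visits, be independent and uniform on $[0,1]$. For fixed $A\ge2$, let $\mathcal P_d$ be the class of probit models \eqref{model} in which each $g_k$ and each $C_k$ has H\"older norm of order $r$ at most $A$, and
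\begin{gather*}
|\beta_0|+\|\beta\|_1\le A,\qquad \beta_1\ge1/A,\qquad 1/A\le\Sigma\le A,\\
\sum_k\|g_k\|_\infty\le A,\qquad \sum_k\|C_k\|_\infty\le A .
\end{gather*}

\begin{thm}\label{t3}
Consider the binary probit model.
\begin{enumerate}
\item[(i)] If (A.1)--(A.5) hold for $\vt^\circ$, then the normalized procedure satisfies Theorems \ref{t1} and \ref{t2} for the parameters $\beta_k/\beta_1$ $(k\ge2)$, $g_k/\beta_1$ and $v_k/\beta_1^2$.
\item[(ii)] Uniformly in $1\le d\le n^{(2r-3)/(6r+3)}$, for large $n$,
\[
\inf_{\wh\beta}\sup_{\mathcal P_d}\E\|\wh\beta-\beta\|\asymp d^{(r+1)/(2r+1)}\,n^{-r/(2r+1)},
\]
where the infimum is over all estimators.
\end{enumerate}
\end{thm}

The lower bound uses two models that satisfy (A.1)--(A.3) and have $g_k=v_k=0$ for all $k$, with $\beta_1$ as the only nonzero coefficient. Hence no estimator satisfies Theorem \ref{t1}(i) throughout the probit model, even if it is told which predictors are relevant.

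\section{Examples}
\subsection{Continuous and count responses}
Normal, Poisson, and known-shape gamma and negative binomial responses are covered with any link admitted in Section 2. Condition (A.3) is not needed, and one visit per subject suffices. The variance functions cannot be ignored. Under the log link, $\E(y\mid X)=\exp(f_0+v_0/2)$. With only a random intercept in $z$ and distinct linear and functional covariates, a constant-variance fit that matches this mean recovers $g_k+v_k/2$ instead of $g_k$.

\subsection{Binary and binomial responses}
Under (A.3), Theorems \ref{t1} and \ref{t2} apply to the logit, complementary log-log and Cauchy links. They also apply to the probit link when each response is binomial with a fixed number of trials, at least two. With a single trial and $r=2$, Theorem \ref{t3} gives the rate $d^{3/5}n^{-2/5}$ for the coefficients, although their ratios are root-$n$ normal.

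\section{Concluding Remarks}
The oracle properties of the GAMM extend from a finite-dimensional random effect to a diverging number of random curves. The only exception is the scale of the binary probit model, for which we found the minimax rate.

Some limits should be stated. The random effects are Gaussian here, whereas \cite{TA} allows another parametric law for $u_i$. Binary responses need (A.3). The estimator differs from that of \cite{TA}, and its criterion is not convex. We give no guarantee for computing the global minimizer and report no numerical study. The composite likelihood is not claimed to be efficient, and (A.4) is not claimed to be sharp. The upper bound in Theorem \ref{t3}(ii) is proved for the independent uniform design only.

\appendix
\section{Identification}
Dots denote derivatives in $\vt$. The function $\ell$ and its first three derivatives are bounded on $\cR$. Write $\dot\ell_0,\ddot\ell_0$ for the values at $\vt_0(X)$, and note that $\E(\dot\ell_0\mid X)=0$. Let $\|\cdot\|_P$ be the $L_2(P)$ norm and $\pi=(\pi_a)_a$.

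\begin{lem}\label{l1}
Assume (A.1) and (A.3), and exclude the binary probit model. Let $\vt=(f,v)$ map $\cX$ into $\cR$. For a binary response, suppose also that $f=a+bx_1$, where $b$ is constant and $a,v$ do not involve $x_1$. Then
\begin{gather}
\|\pi(\vt)-\pi(\vt_0)\|_P\ge c\|\vt-\vt_0\|_P,\label{stab}\\
c\|\vt-\vt_0\|_P^2\le P\{\ell(y,\vt)-\ell(y,\vt_0)\}\le C\|\vt-\vt_0\|_P^2.\label{KL}
\end{gather}
The same holds for the normalized probit model, with $b=1$ and $\vt^\circ$ in place of $\vt_0$.
\end{lem}

\begin{proof}
The upper bound in \eqref{KL} follows from Taylor's formula. The lower bound follows from \eqref{stab} and Pinsker's inequality.

For \eqref{stab} we use a compactness principle. Let $T$ be a $C^1$ map from an open Euclidean set into a Hilbert space, and let $\mathcal A_0\subset\mathcal A$ be compact subsets of its domain. Suppose that $T(w)\ne T(w_0)$ for distinct $w\in\mathcal A$ and $w_0\in\mathcal A_0$, and that the derivative of $T$ is injective on $\mathcal A_0$. Then $\|T(w)-T(w_0)\|\ge c\|w-w_0\|$ for all such pairs. Otherwise, some sequence of pairs would have ratio tending to zero. Along a subsequence its two limits would coincide, and the normalized differences would converge to a unit vector in the kernel of the derivative.

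\emph{At least three support points.} Let $w(\eta)$ be a difference of two distinct normal densities, or a nontrivial linear combination of $\partial_f\phi_v(\eta-f)$ and $\partial_v\phi_v(\eta-f)$. In both cases $w$ is integrable and has at most two real zeros. We claim that the integrals $\int\Pr(y\in I_a\mid\eta)w(\eta)\,d\eta$ do not all vanish. The principle, applied to $\pi$ on $\cR$, then gives \eqref{stab} pointwise.

Let $I=\{y:\nu(-\infty,y]>0,\ \nu[y,\infty)>0\}$, an interval with $\nu(I)=1$. For $y\in I$,
\[
e^{y\tau-\Lambda(\tau)}\le1/\min\{\nu(-\infty,y],\nu[y,\infty)\}.
\]
Hence $\wt w(y)=\int e^{y\tau(\eta)-\Lambda(\tau(\eta))}w(\eta)\,d\eta$ is continuous on $I$. If the claim fails, then $\int_{I_a}\wt w\,d\nu=0$ for each $a$. So $\wt w$ has a zero in each interval $I_a\cap I$, which gives three distinct zeros $y_1,y_2,y_3$.

Let $\eta_1,\dots,\eta_k$, with $k\le2$, be the sign changes of $w$. Choose a nontrivial sum $e(\tau)=\sum_{l\le k+1}c_le^{y_l\tau}$ that vanishes at $\tau(\eta_1),\dots,\tau(\eta_k)$. By Rolle's theorem it has at most $k$ real zeros, counted with multiplicity. It therefore changes sign exactly at these points. Thus $e(\tau(\eta))w(\eta)$ has constant sign and is not identically zero. This gives $\sum_lc_l\wt w(y_l)\ne0$, a contradiction.

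\emph{Binary response, not probit.} Let $\epsilon\sim F$ have characteristic function $\chi$, and let $Z$ be an independent standard normal variable. The success probability is $F_v(f)$, where $F_v$ is the distribution function of $\epsilon+\sqrt vZ$. This function is real analytic, with $F_v'>0$ and $\partial_vF_v=F_v''/2$. Consider the map $(a,b,v)\mapsto F_v(a+b\,\cdot)\in L_2[0,1]$.

Suppose $F_v(a+bx)=F_{v'}(a'+b'x)$ on $[0,1]$, with $b'\ne0$. By analyticity the identity holds on $\R$. Hence $\varrho=b/b'>0$, and $\epsilon+\sqrt vZ$ has the law of $a+\varrho(\epsilon+\sqrt{v'}Z-a')$. Therefore
\[
\chi(t)=\chi(\varrho t)\exp(i\alpha_1t-\alpha_2t^2),\qquad \alpha_1=a-\varrho a',\quad \alpha_2=(\varrho^2v'-v)/2 .
\]
If $\varrho=1$, this forces $a=a'$ and $v=v'$. If $\varrho<1$, iteration gives
\[
\chi(t)=\exp\{i\alpha_1t/(1-\varrho)-\alpha_2t^2/(1-\varrho^2)\},
\]
so $F$ is normal, which is excluded. The case $\varrho>1$ is symmetric.

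The partial derivatives of the map are $F_v'$, $xF_v'$ and $F_v''/2$, evaluated at $a+bx$. If they are linearly dependent and $b\ne0$, then $(\log F_v')'$ is affine on an interval, and hence on $\R$. Then $F_v$ is normal. Dividing its characteristic function by $e^{-vt^2/2}$ shows that $F$ is normal, which is again excluded.

Apply the principle to the compact set given by $|a|\le B$, $|a+b|\le B$ and $1/B\le v\le B$, and to its subset $|b|\ge c$. Conditioning on the covariates other than $x_1$ and using (A.3) gives \eqref{stab}.

\emph{Normalized probit.} The map $(a,v)\mapsto\Phi\{(a+\cdot)/\sqrt v\}$ is injective. Its two partial derivatives are a positive function times $1$ and times $-(a+x)/(2v)$, so they are linearly independent. The same argument applies.
\end{proof}

\section{Notation and concentration bounds}
From now on, center each nonconstant entry of $D$ at its $P$-mean. This changes only the two unpenalized intercepts. It leaves $\wh\beta,\wh g_k,\wh v_k$ and $\wh\sigma$ unchanged. We have $\|D_G(X)\|\le C\sqrt{h_G}$, and by (A.2) the eigenvalues of $\Gamma=PD^\top D$ lie in $[c,C]$. The same is true of $H=PD^\top\ddot\ell_0D$, by applying \eqref{KL} to $\vt_0+tD\Delta$ and letting $t\to0$.

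Let $S$ consist of the unpenalized group and the groups with nonzero true component. It has at most $CN_n$ coordinates. Put
\[
\omega_G=\sqrt{(h_G+\kappa_n)/n},\qquad \Omega(\Delta)=\sum_G\omega_G\|\Delta_G\|,\qquad |\Delta|_1=\sum_G\sqrt{h_G}\,\|\Delta_G\|.
\]
Then
\begin{equation}\label{norms}
\sup_{\cX}\|D\Delta\|\le C|\Delta|_1\le C\sqrt n\,\Omega(\Delta),\qquad \Omega(\Delta_S)\le C\ve_n\|\Delta\|.
\end{equation}
Condition (A.4) implies
\begin{equation}\label{growth}
\sqrt{n\kappa_n}\,\ve_n^2\to0,\qquad \kappa_nN_n^2/n\to0,\qquad \kappa_n^3/n\to0,\qquad N_n\ve_n^2\to0 .
\end{equation}

Let $\theta^*$ collect $\beta$, $\gamma$ and the coefficients of $\Pi_Jg_k$ and $\Pi_Jv_k$. Choose its intercepts so that $e_n=\vt_{\theta^*}-\vt_0$ has mean zero. By (A.1) and (A.2),
\[
\|e_n\|_P\le Cb_n,\qquad \sup_{\cX}\|e_n\|\le C\sqrt{s_n}\,b_n\to0 .
\]
Hence $\theta^*\in\Theta$ for large $n$. By (A.5), $\|\theta_G^*\|/\lambda_G\to\infty$ uniformly over the penalized groups in $S$.

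\begin{lem}\label{l2}
Let $1\le\kappa\le\kappa_n$. For each $G$ in a set of at most $Ce^\kappa$ indices, let $\zeta_{1G},\dots,\zeta_{nG}$ be i.i.d.\ vectors of dimension $h_G\le CN_n$. Suppose $\|\zeta_{iG}\|\le C\sqrt{N_n}$ and $\E(u^\top\zeta_{iG})^2\le C$ for unit vectors $u$. Then
\[
\E\max_G\sqrt{\frac n{h_G+\kappa}}\ \Big\|\frac1n\sum_i(\zeta_{iG}-\E\zeta_{iG})\Big\|\le C .
\]
\end{lem}

\begin{proof}
Apply Bernstein's inequality on a $1/2$-net of the unit sphere with at most $5^{h_G}$ points. By \eqref{growth}, $N_n(h_G+\kappa)\le Cn$. So for $t\ge1$ the $G$th term exceeds $Ct$ with probability at most $2\cdot5^{h_G}e^{-t(h_G+\kappa)}$. Sum over $G$ and integrate over $t\ge2$.
\end{proof}

Put $\wh\Gamma=P_nD^\top D$, $\wh H=P_nD^\top\ddot\ell_0D$ and $\delta_n=C\sqrt{\kappa_n/n}$. Write $\ell_\theta=\ell(y,\vt_\theta)$.

\begin{lem}\label{l3}
With probability tending to one, for all $\theta\in\Theta$ and all $u,\Delta$,
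\begin{gather}
|(P_n-P)(\ell_\theta-\ell_{\theta^*})|\le C\{\Omega(\theta-\theta^*)+1/n\},\label{ep}\\
|u^\top(\wh H-H)\Delta|+|u^\top(\wh\Gamma-\Gamma)\Delta|\le\delta_n|u|_1|\Delta|_1 .\label{gram}
\end{gather}
Also, $\|(\wh H-H)_{SS}\|+\|(\wh\Gamma-\Gamma)_{SS}\|=O_p(N_n/\sqrt n)$.
\end{lem}

\begin{proof}
Let $Z_\rho$ be the supremum of the left side of \eqref{ep} over $\theta\in\Theta$ with $\Omega(\theta-\theta^*)\le\rho$. Symmetrize separately for each visit $j$. Maurer's contraction inequality \cite{Mau} bounds the Rademacher average of $K$-Lipschitz functions of a vector by $\sqrt2K$ times the average formed with an independent sign for each coordinate. With independent sign vectors $\epsilon_i\in\{\pm1\}^2$, it gives
\[
\E Z_\rho\le C\rho\sum_j\E\max_G\omega_G^{-1}\Big\|\frac1n\sum_iD_G(X_{ij})^\top\epsilon_i\Big\|\le C\rho,
\]
where the last step is Lemma \ref{l2}.

The subject averages of $\ell_\theta-\ell_{\theta^*}$ have standard deviation at most $\sigma=C\rho\sqrt{n/\kappa_n}$ and are bounded by $U=C\rho\sqrt n$. Talagrand's inequality, in the form of \cite{Bou}, gives
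\[
Z_\rho\le2\E Z_\rho+C(\sigma\sqrt{t/n}+Ut/n)
\]
with probability at least $1-e^{-t}$. For $t=\kappa_n$ the right side is at most $C\rho$. A union bound over the $O(\log n)$ dyadic values of $\rho$ in $[1/n,1]$ proves \eqref{ep} when $\Omega(\theta-\theta^*)\le1$. For larger values it holds because $\ell$ is bounded.

The summands of the $(G,G')$ block of $\wh H$ or $\wh\Gamma$ have Frobenius norm at most $C\sqrt{h_Gh_{G'}}$. The centered block thus has expected Frobenius norm at most $C\sqrt{h_Gh_{G'}/n}$. The bounded differences inequality and a union bound over pairs of groups give \eqref{gram}. The last statement follows from the expected squared Frobenius norm of the $(S,S)$ block.
\end{proof}

We also need two properties of the penalty. First,
\begin{equation}\label{p1}
\lambda t\le p_\lambda(t)+t^2\qquad(t\ge0),
\end{equation}
as is seen separately for $t\le\lambda$ and $t>\lambda$. Second, if $\|u\|\ge2a\lambda$, then
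\begin{equation}\label{p2}
p_\lambda(\|u\|)-p_\lambda(\|u+\Delta\|)\le2(a+1)(\lambda/\|u\|)^2\|\Delta\|^2 ,
\end{equation}
because the left side vanishes unless $\|\Delta\|\ge\|u\|/2$.

\section{Proofs of Theorems \ref{t1} and \ref{t2}}
Let $\wt\theta$ minimize $\cL_n$ over the elements of $\Theta$ supported on $S$. Write $\Pen(\theta)=\sum_{G\notin S}p_{\lambda_G}(\|\theta_G\|)$.

\emph{Step 1: localization.} Let $\Delta=\wh\theta-\theta^*$. By \eqref{KL},
\[
P(\ell_{\wh\theta}-\ell_{\theta^*})\ge c\|\Delta\|^2-Cb_n^2 .
\]
By \eqref{norms}, \eqref{p1} and $\omega_G=o(\lambda_G)$,
\begin{equation}\label{Om}
\Omega(\Delta)\le C\ve_n\|\Delta\|+o(1)\{\Pen(\wh\theta)+\|\Delta\|^2\}.
\end{equation}
Insert these bounds, \eqref{ep}, and \eqref{p2} for the groups in $S$, into $Q_n(\wh\theta)\le Q_n(\theta^*)$. With probability tending to one,
\[
c\|\Delta\|^2+\tfrac12\Pen(\wh\theta)\le C\ve_n\|\Delta\|+C\ve_n^2 .
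\]
So $\|\Delta\|^2+\Pen(\wh\theta)=O_p(\ve_n^2)$, and \eqref{Om} gives $\Omega(\Delta)=O_p(\ve_n^2)$.

The same argument without the penalty applies to $\wt\Delta=\wt\theta-\theta^*$. It gives $\|\wt\Delta\|=O_p(\ve_n)$ and $\Omega(\wt\Delta)=O_p(\ve_n^2)$. By \eqref{norms} and \eqref{growth}, both $\vt_{\wh\theta}$ and $\vt_{\wt\theta}$ converge to $\vt_0$ uniformly on $\cX$, in probability. In particular, with probability tending to one $\wt\theta$ is an interior point and $\nabla_S\cL_n(\wt\theta)=0$.

\emph{Step 2: expansion of the oracle estimator.} Put $U=P_nD^\top\dot\ell_0$ and $V=P_nD^\top\ddot\ell_0e_n$. Taylor's formula at $\vt_0$ gives
\begin{equation}\label{tay}
\nabla\cL_n(\wt\theta)=U+V+\wh H\wt\Delta+P_nD^\top\rho,\qquad \|\rho\|\le C\|D\wt\Delta+e_n\|^2 .
\end{equation}
By Lemma \ref{l3} and Markov's inequality, $P_n\|\rho\|=O_p(\|\wt\Delta\|^2+b_n^2)$.

We have $\E U=0$ and $\|U_S\|=O_p(\sqrt{N_n/n})$. Cauchy--Schwarz gives $\|\E V\|\le Cb_n$. Also $\E\|V_S-\E V_S\|^2\le CN_nb_n^2/n$, so $\|V_S\|=O_p(b_n)$. The $S$-block of \eqref{tay} therefore reads
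\[
H_{SS}\wt\Delta_S=-U_S+O_p\Big\{b_n+\frac{N_n}{\sqrt n}\|\wt\Delta\|+\sqrt{N_n}\,(\|\wt\Delta\|^2+b_n^2)\Big\},
\]
where the error is measured in Euclidean norm. Since $\sqrt{N_n}\,\ve_n\to0$, it follows that $\|\wt\Delta\|=O_p(\sqrt{N_n/n}+b_n)$. Substituting back and using $N_n^3/n\to0$ yields
\begin{equation}\label{lin}
\wt\Delta_S=-H_{SS}^{-1}U_S+R_n,\qquad \|R_n\|=O_p(b_n)+o_p(n^{-1/2}).
\end{equation}

Lemma \ref{l2} applies to the subject averages that form $(H_{SS}^{-1}U_S)_G$. Hence $\max_{G\in S}\|\wt\Delta_G\|/(\omega_G+b_n)=O_p(1)$, and
\begin{equation}\label{big}
\|\wt\theta_G\|/\lambda_G\to\infty\quad\text{in probability, uniformly over penalized }G\in S .
\end{equation}

Now let $G\notin S$. By \eqref{gram} and \eqref{growth}, uniformly in $G$,
\begin{align*}
\|(\wh H-H)_{GS}\wt\Delta_S\|&\le\delta_n\sqrt{h_G}\,O_p(\sqrt n\,\ve_n^2)=o_p(\omega_G),\\
\|P_nD_G^\top\rho\|&\le\sqrt{h_G}\,O_p(\ve_n^2)=o_p(\omega_G).
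\end{align*}
What remains of the $G$-block of \eqref{tay} is
\[
U_G-H_{GS}H_{SS}^{-1}U_S+(V_G-\E V_G)+\E V_G+H_{GS}R_n .
\]
Lemma \ref{l2} bounds the first three terms by $O_p(\omega_G)$, uniformly in $G$. The last two are $O_p(b_n+n^{-1/2})$. By (A.5),
\begin{equation}\label{grad}
\max_{G\notin S}\|\nabla_G\cL_n(\wt\theta)\|/\lambda_G=o_p(1).
\end{equation}

\emph{Step 3: the global minimizer is the oracle estimator.} Now let $\Delta=\wh\theta-\wt\theta$. On the segment joining the two points, $\ddot\ell$ differs from $\ddot\ell_0$ by $o_p(1)$ uniformly. By \eqref{gram}, along this segment and with probability tending to one,
\[
\Delta^\top\nabla^2\cL_n\,\Delta\ge c\|\Delta\|^2-2\delta_n|\Delta|_1^2 .
\]
Moreover, by Step 1 and \eqref{growth},
\[
\delta_n|\Delta|_1^2\le C\delta_nN_n\|\Delta\|^2+2n\delta_n\Omega(\Delta_{S^c})^2=o(1)\|\Delta\|^2+o_p(1)\Omega(\Delta_{S^c}).
\]
Combine this with $\nabla_S\cL_n(\wt\theta)=0$, \eqref{grad} and \eqref{p1} to get
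\[
\cL_n(\wh\theta)-\cL_n(\wt\theta)\ge c\|\Delta\|^2-o_p(1)\Pen(\wh\theta).
\]
By \eqref{p2} and \eqref{big}, moving from $\wt\theta$ to $\wh\theta$ lowers the penalty on $S$ by at most $o_p(1)\|\Delta\|^2$. Hence, with probability tending to one,
\[
0\ge Q_n(\wh\theta)-Q_n(\wt\theta)\ge c\|\Delta\|^2+\tfrac12\Pen(\wh\theta).
\]
On this event $\wh\theta=\wt\theta$.

\emph{Step 4: rates and selection.} The covariance matrix of $\sqrt nH_{SS}^{-1}U_S$ has bounded eigenvalues. So \eqref{lin} gives Theorem \ref{t1}(i).

Suppose $g_k\ne0$. Since $\Pi_L\Pi_J=\Pi_L$, the coefficient vector of $\wh g_k-\Pi_Lg_k$ in an orthonormal basis is $A_k\wt\Delta_S$, where $A_k$ has at most $CL$ orthonormal rows. Apply Lemma \ref{l2} with $\kappa=\log n$ to the vectors $A_kH_{SS}^{-1}U_S$. By \eqref{lin},
\[
\max_k\|\wh g_k-\Pi_Lg_k\|_2^2=O_p\{(L+\log n)/n+b_n^2\}.
\]
The splines $h$ of the groups in $S$ satisfy
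\[
P_nh^2\le2\|\wh\Gamma_{SS}\|\,\|h\|_2^2+2(Ph)^2=O_p(1)\|h\|_2^2,
\]
uniformly. Finally, $\|\Pi_Lg_k-g_k\|_\infty\le CL^{-r}$, and $\wh g_k=0$ when $g_k=0$. This proves Theorem \ref{t1}(ii), and the proof for $v_k$ is identical.

Theorem \ref{t2}(i) follows from Step 3, Theorem \ref{t1}(ii) and (A.5), since $\lambda_2\gg n^{-r/(2r+1)}+b_n$. Theorem \ref{t2}(ii) follows from Step 3 and \eqref{big}.

\emph{Step 5: normality.} Let $s_i=m^{-1}\sum_jD_S(X_{ij})^\top\dot\ell\{y_{ij},\vt_0(X_{ij})\}$ and $M=\E s_is_i^\top$. Then $M\le CI$. We show that $M\ge cI$.

Write $u^\top s_i=m^{-1}\sum_j\varphi_j$. Given the covariates, $\varphi_j$ has mean zero and depends only on the interval containing $y_{ij}$. Thus $|\varphi_j|$ is at most its range over the intervals. Given the covariates, the event $|\eta_{ij}-f_0(X_{ij})|\le1$ has probability at least $c$. On this event every interval has probability at least $c$ given $\eta_{ij}$. Conditional independence and the information identity now give
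\[
u^\top Mu\ge m^{-2}\sum_j\E\var(\varphi_j\mid\text{covariates, random effects})\ge c\sum_j\E\varphi_j^2\ge c\,u^\top H_{SS}u .
\]

So $\sigma_n^2=\xi_n^\top H_{SS}^{-1}MH_{SS}^{-1}\xi_n$ lies in $[c,C]$. The variables $\xi_n^\top H_{SS}^{-1}s_i$ are bounded by $C\sqrt{N_n}=o(\sqrt n)$, so Lindeberg's condition holds. When $\sqrt n\,b_n\to0$, \eqref{lin} gives the normal limit with $\sigma_n$ in the denominator.

It remains to check the variance estimator. Uniform convergence of $\vt_{\wh\theta}$ and Lemma \ref{l3} give $\|H_n-H_{SS}\|=o_p(1)$. They also give, uniformly over unit vectors $u$,
\[
n^{-1}\sum_i\{u^\top(\wh s_i-s_i)\}^2\le o_p(1)\,u^\top\wh\Gamma_{SS}u=o_p(1).
\]
A Frobenius norm bound gives $\|n^{-1}\sum_is_is_i^\top-M\|=O_p(N_n/\sqrt n)$. Hence $\|M_n-M\|=o_p(1)$ and $\wh\sigma(\xi_n)/\sigma_n\to1$ in probability. \qed

\section{Proof of Theorem \ref{t3}}
Part (i) follows from the preceding proof and the last statement of Lemma \ref{l1}. The term $x_1$ is a known offset and cancels in every difference of predictors. For part (ii), put $\rho_n=d^{(r+1)/(2r+1)}n^{-r/(2r+1)}$, which tends to zero in the stated range.

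\subsection{Lower bound}
Let $\psi$ be the self-convolution of a smooth, even, nonnegative function supported in $[-1/2,1/2]$, scaled so that $\psi(0)=1$. Then $\psi$ is positive definite, takes values in $[0,1]$, and vanishes outside $[-1,1]$. For a small constant $c_0$, set
\[
h=(nd)^{-1/(2r+1)},\qquad \delta=c_0dh^r=c_0\rho_n,\qquad \alpha^2=1+\delta(1-\bar\psi),
\]
where $\bar\psi=\iint\psi\{(t-t')/h\}\,dt\,dt'\le2h$.

Both hypotheses have $\beta_0=0$, $g_k=0$, and $\beta_k=0$ for $k\ge2$. The first has $\beta_1=1$, $\Sigma=1$ and $C_k=0$. The second has
\[
\beta_1=\alpha,\qquad \Sigma=\alpha^2-\delta\bar\psi,\qquad C_k(t,t')=c_0h^r\psi\{(t-t')/h\}\quad(k\le d).
\]
Both belong to $\mathcal P_d$ for small $c_0$ and large $n$.

Write $y_{ij}=1\{\eta_{ij}+\epsilon_{ij}>0\}$ with independent standard normal $\epsilon_{ij}$. Under the second hypothesis, divide the latent vector $(\eta_{ij}+\epsilon_{ij})_j$ by $\alpha$, which does not change the responses. Given the covariates, the two latent vectors are then normal with the same mean. Their covariance matrices are $I+11^\top$ and $I+11^\top+W$, where $W_{jj}=0$ and
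\[
W_{jl}=\frac{c_0h^r}{\alpha^2}\sum_{k=1}^d\big[\psi\{(t_{ijk}-t_{ilk})/h\}-\bar\psi\big]\qquad(j\ne l).
\]
We have $\|W\|\le m\delta\le1/2$. The conditional Kullback--Leibler divergence is therefore at most $\|W\|_F^2/2$. The terms of the sum are independent and centered, so $\E W_{jl}^2\le2c_0^2dh^{2r+1}$.

By data processing, the divergence between the laws of the full samples is at most $m^2c_0^2ndh^{2r+1}=m^2c_0^2$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. Le Cam's two-point inequality then gives a maximal risk of at least $(\alpha-1)/4\ge c\rho_n$.

\subsection{Upper bound}
Split the subjects into three parts of size proportional to $n$, and use only the first two visits. Write $X_1,X_2$ for their covariates and $t,t'$ for their functional covariates. Put
\[
K^\circ(t,t')=\beta_1^{-2}\Big\{\Sigma+\sum_kC_k(t_k,t_k')\Big\}.
\]
The scale is determined by
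\begin{equation}\label{scale}
\beta_1^{-2}=\int v^\circ(t)\,dt-\int K^\circ(t,t)\,dt .
\end{equation}

We use two standard results. First, least squares over a finite set $\mathcal M$ of uniformly bounded functions, with a bounded response and regression function $m_0$, has expected squared $L_2$ error at most
\begin{equation}\label{LS}
C\Big\{\min_{m'\in\mathcal M}\|m'-m_0\|^2+\frac{1+\log|\mathcal M|}n\Big\};
\end{equation}
see \cite[Theorem 7.1]{GKKW}. Second, a H\"older ball of order $r$ on $[0,1]^k$ has a uniform $\epsilon$-cover of log-cardinality at most $C\epsilon^{-k/r}$ \cite{KT}.

Decompose each function $f^\circ$, $v^\circ$ or $K^\circ$ arising from $\mathcal P_d$ into its mean and its centered additive components. Cover the mean and each component at accuracy $\epsilon$, and choose one member of the class from each nonempty cell of the product cover. The centered components are independent, so this gives an $L_2$ net of accuracy $C\sqrt d\,\epsilon$. Its log-cardinality is at most $Cd\epsilon^{-1/r}$ for $\vt^\circ$ and $Cd\epsilon^{-2/r}$ for $K^\circ$. Since the net points belong to the class, the supremum norms of their additive components have a bounded sum.

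\emph{First part of the sample.} Regress $y_{i1}$ on $\Phi(f/\sqrt v)$ over the net with $\epsilon=n^{-r/(2r+1)}$. By \eqref{LS} and \eqref{stab}, the resulting estimator $\wh\vt=(\wh f,\wh v)$ satisfies
\begin{equation}\label{s1}
\E\|\wh\vt-\vt^\circ\|_P^2\le Cd\,n^{-2r/(2r+1)}\le C\rho_n^2 .
\end{equation}
In particular, $\beta/\beta_1$ and $\int v^\circ$ are estimated with expected error $O(\rho_n)$.

\emph{Second part.} The latent correlation of two visits is bounded in absolute value by a constant $\varrho_0<1$ over $\mathcal P_d$. Let $T$ be smooth, with $T(s)=s$ for $|s|\le\varrho_0$ and $|T|\le(1+\varrho_0)/2$. For $w=(f_1,v_1,f_2,v_2,K)$ and $a_j=f_j/\sqrt{v_j}$, define
\[
\Psi(w)=\Phi(a_1)\Phi(a_2)+\int_0^{K/\sqrt{v_1v_2}}\phi(a_1,a_2;T(s))\,ds,
\]
where $\phi(\cdot,\cdot;\varrho)$ is the standard bivariate normal density. This density is the derivative in $\varrho$ of the bivariate normal distribution function \cite{Pla}. Hence
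\[
\E(y_{i1}y_{i2}\mid X_1,X_2)=\Psi(w^\circ),\qquad w^\circ=(\vt^\circ(X_1),\vt^\circ(X_2),K^\circ(t,t')).
\]
On the relevant compact set, $\Psi$ is smooth and $\partial_K\Psi\ge c$.

Regress $y_{i1}y_{i2}$ on $\Psi(\wh\vt(X_1),\wh\vt(X_2),K)$, with $K$ ranging over the net with $\epsilon=n^{-r/(2r+2)}$. Call the result $\wh K$, and let $\wh w$ be the fitted version of $w^\circ$. Apply \eqref{LS} conditionally on the first part, and use \eqref{s1} and $\partial_K\Psi\ge c$. With $\|\cdot\|$ now the $L_2$ norm under the law of $(X_1,X_2)$, this gives
\begin{equation}\label{s2}
\E\|\wh w-w^\circ\|^2\le Cd\,n^{-r/(r+1)} .
\end{equation}

\emph{Third part.} Take $J\asymp(nd)^{1/(2r+1)}$, and let $\Pi_J(s,s')$ denote the symmetric kernel of $\Pi_J$. It integrates to one in each argument and satisfies $|\Pi_J(s,s')|\le CJ\,1\{|s-s'|\le1/J\}$. Put
\[
R(t,t')=1+\sum_{k=1}^d\{\Pi_J(t_k,t_k')-1\}.
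\]
The terms of the sum are independent and centered, so $\int R^2\le CdJ$. For the same reason,
\[
\int RK^\circ=\beta_1^{-2}\Big\{\Sigma+\sum_k\iint\Pi_J(s,s')C_k(s,s')\,ds\,ds'\Big\}=\int K^\circ(t,t)\,dt+O(dJ^{-r}).
\]
The last step applies the uniform approximation bound to $C_k(s,\cdot)$ for each $s$. Define
\[
\wh T=\int R\wh K+\text{the average over the third part of }\ R\,\frac{y_{i1}y_{i2}-\Psi(\wh w)}{\partial_K\Psi(\wh w)} .
\]

Condition on the first two parts. The variance of $\wh T$ is at most $CdJ/n$. Put $\Delta=w^\circ-\wh w$ and $\alpha_l=\partial_l\Psi/\partial_K\Psi$ for $l\le4$. In Taylor's formula the linear term in $K^\circ-\wh K$ combines with $\int R\wh K$, leaving
\begin{equation}\label{bias}
\Big|\E\wh T-\int RK^\circ\Big|\le\sum_{l=1}^4\big|\E\{R\,\alpha_l(\wh w)\Delta_l\}\big|+C\,\E\{|R|\,|\Delta|^2\}.
\end{equation}

For $l=1,2$, the error $\Delta_l$ depends only on $X_1$. Since $\Pi_J(t_k,\cdot)-1$ integrates to zero, we may subtract from $\alpha_l(\wh w)$ its value at $t_k'=0$. Thus
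\[
\big|\E[\{\Pi_J(t_k,t_k')-1\}\alpha_l(\wh w)\mid X_1]\big|
\]
is at most $C$ times the sum of the supremum norms of the $k$th components of $\wh f$, $\wh v$ and $\wh K$. These bounds have a bounded sum over $k$. Hence $|\E\{R\,\alpha_l(\wh w)\mid X_1\}|\le C$. The cases $l=3,4$ are symmetric. So the first term in \eqref{bias} is at most $C\|\wh\vt-\vt^\circ\|_P$.

For the second term, write $\Delta=\Delta^{(k)}+\Delta^{(-k)}$. Here $\Delta^{(k)}$ is the centered component depending on $(t_k,t_k')$, and $\Delta^{(-k)}$ is independent of that pair. Then
\[
\E\{|\Pi_J(t_k,t_k')|\,|\Delta|^2\}\le CJ\|\Delta^{(k)}\|^2+C\|\Delta\|^2,\qquad \sum_k\|\Delta^{(k)}\|^2\le\|\Delta\|^2 .
\]
So the second term is at most $C(J+d)\|\Delta\|^2$.

Removing the conditioning and using \eqref{s1} and \eqref{s2}, we obtain
\[
\E\Big|\wh T-\int K^\circ(t,t)\,dt\Big|\le C\big\{\sqrt{dJ/n}+dJ^{-r}+\rho_n+(J+d)\,d\,n^{-r/(r+1)}\big\}.
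\]
The first two terms are of order $\rho_n$. The last is $O(\rho_n)$ provided $(J+d)J^r=O(n^{r/(r+1)})$. This holds for $d\le n^{e}$ whenever
\[
e\le\min\Big\{\frac{r^2-r-1}{(r+1)^2},\ \frac{r^2}{(r+1)(3r+1)}\Big\}.
\]
For $r\ge2$, both quantities exceed $(2r-3)/(6r+3)$.

Finally, clip $\int\wh v-\wh T$ to $[A^{-2},A^2]$ and take its inverse square root. By \eqref{scale}, this estimates $\beta_1$ with expected error $O(\rho_n)$. Multiplying by the bounded estimate of $\beta/\beta_1$ gives $\E\|\wh\beta-\beta\|\le C\rho_n$, uniformly over $\mathcal P_d$. \qed

\end{document}
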